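\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vemp}{V^{\mathrm{emp}}}

\begin{document}

\title{\LARGE Adversarial Online Learning against an Unobserved Attacker in Multi-Stage Pursuit-Evasion Games: The Minimax Regret of Uninformed Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a pursuit-evasion game in which an attack moves through a network, the scanning budget varies with the state, and the defender neither knows the dynamics nor observes the attacker's actions. The model contains every finite episodic Markov game with an unobserved opponent. For such games, the best previous regret against the game value with polynomial dependence on the size of the game was of order $T^{2/3}$ after $T$ episodes, and it was open whether $\sqrt T$ is possible. We give an exponential-weights algorithm with regret $\tilde O(S\sqrt{bNT})$ against any adaptive attacker. Here $S$ is the total number of states, $N$ is the number of locations, and $b$ is the largest budget. For standard Markov games ($b=1$) we prove a matching lower bound. Up to logarithmic factors, the minimax regret is $S\sqrt{NT}$ for $T\ge S^4N$. For episodes of logarithmic length it is $\min\{T,(SN)^{1/3}T^{2/3},S\sqrt{NT}\}$ for every $T$. The results are statistical: the running time of the algorithm is exponential in the number of states per stage.
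\end{abstract}

\section{Introduction}
\label{sec:intro}

Connected vehicles and roadside devices exchange data continuously, so an intrusion rarely stays where it began. A compromised sensor may expose a control unit, and that unit may expose other vehicles. An intrusion monitoring system can inspect only a few components at a time, and the resources available to it fluctuate. Each scan affects both what is detected now and where the attack can go next.

Wang and Masoud \cite{wm} modeled the monitor and the hacker as the defender and the attacker in a repeated pursuit-evasion game with a variable number of plays. In their model every round is a separate game, and an adversarial bandit algorithm secures the game value without any knowledge of the attacker's strategy. They proposed the spread of attacks between locations as a direction for further work.

Once attacks spread, the game has a state. The defender sees its own rewards and the changes of state, but not the actions of the attacker that caused them. This is an \emph{uninformed Markov game} \cite{tian}. The basic question remains the same: how much reward must the defender give up, compared with one who knows the game and plays a maximin strategy? Without states the loss is of order $\sqrt T$. With states, Tian et al.\ \cite{tian} obtained $T^{2/3}$ and left the optimal rate open. The difficulty is that the value of a state cannot be estimated from below. The attacker may play weakly there for a long time and then improve gradually, so that an optimistic estimate always lags behind.

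This paper makes three contributions. First, we give an algorithm whose regret is $\tilde O(S\sqrt{bNT})$ with high probability. The attacker may adapt to the entire history and may have any number of actions. Second, we prove a lower bound that matches this result for standard Markov games. It shows that the regret is linear in the number of states, in contrast to the square-root dependence in single-agent problems. It also shows that the $T^{2/3}$ rate is unavoidable until $T$ is about $S^4N$. Finally, we show that two players who use the algorithm in a constant-sum game with heterogeneous rewards are at an $\tilde O(T^{-1/2})$-approximate Nash equilibrium of the repeated game.

\section{Literature Review}

The adversarial multi-armed bandit was introduced by Auer et al.\ \cite{auer}, who also applied it to unknown repeated matrix games. It was extended to multiple plays in \cite{uchiya,comband} and to variable plays in \cite{wm}. Ito et al.\ \cite{ito} recently gave instance-dependent guarantees for matrix games with bandit feedback. None of these models has a state that the players control.

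Markov games originate with Shapley \cite{shapley}. When the learner observes the opponent's actions, it can estimate the transition law for each pair of actions. This approach secures the game value against any opponent \cite{rmax} and gives regret of order $\sqrt T$ \cite{xie}, with a factor that grows with the number of the opponent's actions. Regret of order $\sqrt T$ is also attainable when the adversary controls only the rewards, and the optimal dependence on the number of states is then $\sqrt S$ \cite{li}.

The closest work is that of Tian et al.\ \cite{tian}, where the opponent is unobserved and influences the transitions. They showed that competing with the best policy in hindsight requires regret that is linear in $T$ or exponential in the episode length. They therefore used the game value as the benchmark. For $H$ stages, $S_0$ states per stage, $N$ actions and rewards in $[0,1]$ at each stage, their version of V-learning \cite{bai} has regret $\tilde O(H^2(S_0N)^{1/3}T^{2/3})$. Liu et al.\ \cite{liu} introduced the stronger \emph{empirical Nash-value} benchmark. They obtained $\sqrt T$ when the opponent changes little, and $T^{2/3}$ in the worst case. To the best of our knowledge, no better worst-case rate with polynomial dependence on the game was known. In the normalization of \cite{tian}, our bound is $\tilde O(H^2S_0\sqrt{NT})$, and it holds for the empirical benchmark as well.

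Several of our tools are standard. The reward estimator comes from linear and combinatorial bandits \cite{comband}, and its confidence term from \cite{auer,bartlett}. Hypotheses that are consulted only in some rounds are the specialists of \cite{specialists}. Giving extra weight to optimistic hypotheses is the idea of feel-good Thompson sampling \cite{zhang}. Hiding a bandit at the leaves of a tree is a common lower-bound device \cite{domingues}. The new ingredients are the rule that assigns prices to states in Section \ref{sec:alg}, and the reuse of states across many independent bandit problems in Section \ref{sec:attacker}.

\section{System Model and Problem Formulation}

\begin{table}[h]
\caption{Table of Notation}
\centering
\begin{tabular}{rcl}
\toprule
$T$ / $H$ & $\triangleq$ & number of episodes / stages per episode\\
$\cS_h$ / $S$ & $\triangleq$ & set of states at stage $h$ / total number of states\\
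$N$ & $\triangleq$ & number of locations\\
$M(s)$ & $\triangleq$ & scanning budget in state $s$, between $a$ and $b$\\
$\cJ(s)$ / $A$ & $\triangleq$ & sets of $M(s)$ locations / $\max_s|\cJ(s)|$\\
$J_{t,h}$ / $I_{t,h}$ & $\triangleq$ & action of the defender / attacker at stage $h$ of episode $t$\\
$\alpha_{t,h}$ & $\triangleq$ & conditional distribution of $I_{t,h}$ given the past\\
$V^*$ / $\Vemp$ & $\triangleq$ & game value / empirical game value\\
$u_t(s)$ & $\triangleq$ & price of state $s$ in episode $t$\\
$\one_J$ / $(x)_+$ & $\triangleq$ & indicator vector of $J$ in $\mathbb R^N$ / $\max\{x,0\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{System Model}

An episode has $H$ stages with disjoint nonempty state sets $\cS_1,\dots,\cS_H$, and ends in the terminal state $\perp$. We write $\cS_{H+1}=\{\perp\}$ and $S=\sum_{h\le H}|\cS_h|$. In state $s\in\cS_h$ the defender scans a set $J\in\cJ(s)$ of $M(s)$ out of $N$ locations, where $1\le a\le M(s)\le b<N$. At the same time the attacker takes an action $I$ from an arbitrary set. The defender's reward $r\ge0$ and the next state $s'\in\cS_{h+1}$ are drawn from a law $P(\cdot\mid s,J,I)$. Rewards are normalized to sum to at most $1$ along every possible sequence of transitions.

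We assume that the law is linear in the scan. That is, there are finite signed measures $Q_i$ such that
\begin{equation}
\label{eq:linear}
P(\cdot\mid s,J,I)=\sum_{i\in J}Q_i(\cdot\mid s,I)\qquad\text{for all }J\in\cJ(s).
\end{equation}
This covers two cases of interest.
\begin{enumerate}
\item \emph{Pursuit-evasion games.} The action $I$ determines an attacked location $k$. The outcome has one law $P^{\rm hit}(\cdot\mid s,I)$ if $k\in J$, and another law $P^{\rm miss}(\cdot\mid s,I)$ otherwise. Take $Q_i=P^{\rm miss}/M(s)+\one\{i=k\}(P^{\rm hit}-P^{\rm miss})$.
\item \emph{Standard Markov games.} If $M\equiv1$, then \eqref{eq:linear} is no restriction, and the defender has $N$ arbitrary actions.
\end{enumerate}

\subsection{Problem Formulation: Uninformed Game}

The game is played for $T$ episodes. The defender knows the state sets, the budgets and $T$, but not $P$. It observes the states $s_{t,h}$ and its rewards $r_{t,h}$, and nothing else. The initial state $s_{t,1}$ may be chosen adversarially, so the budget may also change arbitrarily between episodes.

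The attacker may know $P$, the defender's algorithm and the whole past, including earlier stages of the current episode. Let $\mathcal F_{t,h}$ contain everything that precedes the two actions at stage $h$ of episode $t$. Given $\mathcal F_{t,h}$, the actions $J_{t,h}$ and $I_{t,h}$ are independent, and $I_{t,h}$ has law $\alpha_{t,h}$.

The game value is defined by $V^*(\perp)=0$ and
\[
V^*(s)=\max_{\mu}\inf_{I}\ \E_{J\sim\mu}\big[r+V^*(s')\mid s,I\big],
\]
where $\mu$ ranges over distributions on $\cJ(s)$. Following the idea of \cite{liu}, we also define a value in which the attacker is limited, in each state, to the mixed actions that it really used there. Let $\Vemp(\perp)=0$, and for $s\in\cS_h$ let
\begin{equation}
\label{eq:emp}
\Vemp(s)=\min\Big\{1,\ \max_\mu\min_{t:\,s_{t,h}=s}\E_{J\sim\mu,\,I\sim\alpha_{t,h}}\big[r+\Vemp(s')\mid s\big]\Big\}.
\end{equation}
A minimum over no episodes is $+\infty$. The two regrets are
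\[
R(T)=\sum_{t=1}^T\Big(V^*(s_{t,1})-\sum_{h=1}^H r_{t,h}\Big),\qquad
R^{\rm emp}(T)=\sum_{t=1}^T\Big(\Vemp(s_{t,1})-\sum_{h=1}^H r_{t,h}\Big).
\]
Backward induction gives $V^*\le\Vemp$, so $R(T)\le R^{\rm emp}(T)\le T$. If the attacker follows a fixed Markov policy, then $\Vemp$ is at least the value of the best response to it. We prove the upper bounds for $R^{\rm emp}$ and the lower bound for $R$.

\section{Algorithm for the Defender}
\label{sec:alg}

The defender keeps a probability distribution $w_{t,h}$ on a finite set $\Theta_h$ of hypotheses for each stage. A hypothesis $\theta=(V,\sigma)\in\Theta_h$ consists of
\begin{itemize}
\item a function $V:\cS_h\cup\cS_{h+1}\to\{0,\frac1T,\dots,1\}$, with $V(\perp)=0$ if $h=H$;
\item a scan $\sigma(s)\in\cJ(s)$ for each $s\in\cS_h$.
\end{itemize}

Before episode $t$ the defender gives each state a \emph{price} $u_t(s)$, working backward from $u_t(\perp)=0$. Given a parameter $\beta>0$, for $\theta=(V,\sigma)\in\Theta_h$ and $s\in\cS_h$ it sets
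\begin{align}
\Phi_t(\theta)&=\max_{s'\in\cS_{h+1}}\big(V(s')-u_t(s')\big)_+,\label{eq:phi}\\
u_t(s)&=\min\Big\{u\ge0:\ \E_{\theta\sim w_{t,h}}\big(V(s)-\Phi_t(\theta)-u\big)_+\le\beta\Big\},\label{eq:price}\\
\Delta_t(s,\theta)&=\big(V(s)-\Phi_t(\theta)-u_t(s)\big)_+.\label{eq:delta}
\end{align}
All three quantities lie in $[0,1]$. We call $\Delta_t(s,\theta)$ the \emph{claim} of $\theta$ at $s$. It is the amount by which $\theta$ considers $s$ underpriced, beyond what underpricing at the next stage can explain.

Prices are not upper confidence bounds, and they may fall below the true values. Instead, a hypothesis gains weight for every claim it makes, whether or not the state is visited. When a state is visited, the defender follows the hypotheses that have a claim there, and tests those claims. A correct hypothesis passes the tests on average, so its total claims cannot be large without its weight exceeding one. The details are in Algorithm \ref{alg:main}.

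\begin{algorithm}[h]
\caption{\textbf{Exp-Price}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Parameters: $\eta>0$ and $\beta=80\eta N$.
\STATE Initialization: $w_{1,h}$ is uniform on $\Theta_h$ for each $h$.
\FOR{$t=1,\dots,T$}
\STATE Compute \eqref{eq:phi}--\eqref{eq:delta} for $h=H,\dots,1$.
\FOR{$h=1,\dots,H$}
\STATE Observe $s=s_{t,h}$.
\IF{$u_t(s)>0$}
\STATE Set $p=w_{t,h}\{\theta:\Delta_t(s,\theta)>0\}$, \ $c(\theta)=\one\{\Delta_t(s,\theta)>0\}/p$, \ $\gamma=8\eta N/p$.
\STATE Let $\rho$ be the law of $\sigma(s)$ when $\theta$ has distribution $c(\theta)w_{t,h}(\theta)$.
\STATE Set $\pi=(1-\gamma)\rho+\gamma\,\mathrm{Unif}(\cJ(s))$.
\ELSE
\STATE Set $c\equiv0$ and $\pi=\mathrm{Unif}(\cJ(s))$.
\ENDIF
\STATE Scan $J_{t,h}\sim\pi$. Observe $r_{t,h}$ and $s_{t,h+1}$. Set $\delta=r_{t,h}+u_t(s_{t,h+1})-u_t(s)$.
\STATE Set $\Sigma=\E_{J\sim\pi}[\one_J\one_J^\top]$, \ $q(J)=\one_J^\top\Sigma^{-1}\one_J$, \ $\hat\delta(J)=\delta\,\one_J^\top\Sigma^{-1}\one_{J_{t,h}}$.
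\STATE Set $w_{t+1,h}(\theta)\propto w_{t,h}(\theta)\exp(\eta z_{t,h}(\theta))$, where
\begin{equation}
\label{eq:score}
z_{t,h}(\theta)=\sum_{x\in\cS_h}\Delta_t(x,\theta)-\delta+c(\theta)\hat\delta(\sigma(s))-c(\theta)\Delta_t(s,\theta)+4\eta\, c(\theta)^2q(\sigma(s)).
\end{equation}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. If $u_t(s)>0$, continuity in \eqref{eq:price} gives the first relation below, and the other two follow because $\Delta_t\le1$:
\begin{equation}
\label{eq:tight}
\E_{\theta\sim w_{t,h}}\Delta_t(s,\theta)=\beta,\qquad p\ge\beta,\qquad \gamma\le\tfrac1{10}.
\end{equation}
The matrix $\Sigma$ is invertible because the vectors $\one_J$, $J\in\cJ(s)$, span $\mathbb R^N$ when $1\le M(s)<N$.

The purpose of the rule \eqref{eq:price} can be seen from \eqref{eq:tight}. Testing a group of hypotheses of total weight $p$ has a variance cost of order $\eta N/p$, which is large when $p$ is small. The average claim within the group is exactly $\beta/p$. Deducting the claim in \eqref{eq:score} therefore pays for the variance, whatever $p$ is and whichever state the attacker steers the game to.

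\section{Adaptive Learning of the Defender}

Fix a confidence level $\zeta\in(0,1)$ and put $\iota=\ln\big(2HA(T+1)/\zeta\big)$. Since $A\le N^b$, we have $\iota\le b\ln N+\ln(2H(T+1)/\zeta)$.

\begin{theorem}
\label{thm:upper}
Run Exp-Price with $\eta=\sqrt{\iota/(60NT)}$. For every game and every attacker, with probability at least $1-\zeta$,
\[
R^{\rm emp}(T)\le 63\,S\sqrt{NT\iota}.
\]
\end{theorem}

The proof rests on the following lemma. We write $c_{t,h}$ and $\delta_{t,h}$ for the quantities $c$ and $\delta$ at stage $h$ of episode $t$, and define
\[
g_{t,h}(J)=\E_{I\sim\alpha_{t,h}}\big[r+u_t(s')\mid s_{t,h},J\big]-u_t(s_{t,h}).
\]
Let $n_h$ be the number of nonterminal states in $\cS_h\cup\cS_{h+1}$, so that $\sum_hn_h\le2S$.

\begin{lemma}
\label{lem:stage}
Suppose that $\eta S\le1/4$. With probability at least $1-\zeta$, simultaneously for all $h$ and all $\theta=(V,\sigma)\in\Theta_h$,
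\begin{equation}
\label{eq:stage}
\sum_{t=1}^T\Big[\sum_{x\in\cS_h}\Delta_t(x,\theta)-\delta_{t,h}
+c_{t,h}(\theta)\Big(g_{t,h}\big(\sigma(s_{t,h})\big)-\Delta_t(s_{t,h},\theta)\Big)\Big]
\le\frac{2n_h\iota}{\eta}+3|\cS_h|\beta T .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:stage}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\eta S>1/4$, the asserted bound exceeds $T$ and there is nothing to prove. Otherwise, fix any realization of the play on which \eqref{eq:stage} holds for all $h$ and $\theta$.

Define $W$ by the recursion \eqref{eq:emp}, rounding down to a multiple of $1/T$ at every state. Let $\mu_s$ be a maximizing distribution at $s$, chosen arbitrarily if $s$ is never visited. Each stage loses at most $1/T$, so $W\ge\Vemp-H/T$. Moreover, for all $t$ and $h$, with $s=s_{t,h}$,
\begin{equation}
\label{eq:cert}
\E_{J\sim\mu_s,\,I\sim\alpha_{t,h}}\big[r+W(s')\mid s\big]\ge W(s).
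\end{equation}

Consider the hypotheses in $\Theta_h$ whose first component is the restriction of $W$. The quantities $\Phi_t$, $\Delta_t$ and $c_{t,h}$ do not depend on $\sigma$. For these hypotheses, $\Phi_t=\phi_{t,h+1}$ and $\Delta_t(x,\theta)=\Delta^*_t(x)$, where
\[
\phi_{t,h}=\max_{x\in\cS_h}\big(W(x)-u_t(x)\big)_+,\qquad
\Delta^*_t(x)=\big(W(x)-\phi_{t,h+1}-u_t(x)\big)_+\quad(x\in\cS_h).
\]
If $c_{t,h}>0$ for these hypotheses, then $\Delta^*_t(s)>0$ at $s=s_{t,h}$. Since $u_t(s')\ge W(s')-\phi_{t,h+1}$ for every $s'\in\cS_{h+1}$, inequality \eqref{eq:cert} then gives
\[
\E_{J\sim\mu_s}\,g_{t,h}(J)\ \ge\ W(s)-\phi_{t,h+1}-u_t(s)\ =\ \Delta_t^*(s).
\]
Now average \eqref{eq:stage} over $\sigma$, with $\sigma(x)\sim\mu_x$ for each $x$. The terms containing $c_{t,h}$ become nonnegative, and dropping them leaves
\begin{equation}
\label{eq:claims}
\sum_{t=1}^T\Big[\sum_{x\in\cS_h}\Delta^*_t(x)-\delta_{t,h}\Big]\le\frac{2n_h\iota}{\eta}+3|\cS_h|\beta T.
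\end{equation}

For every $x\in\cS_h$ we have $W(x)-u_t(x)\le\phi_{t,h+1}+\Delta^*_t(x)$. Hence $\phi_{t,h}\le\phi_{t,h+1}+\sum_{x\in\cS_h}\Delta_t^*(x)$. As $\phi_{t,H+1}=0$, it follows that
\[
W(s_{t,1})-u_t(s_{t,1})\le\sum_{h=1}^H\sum_{x\in\cS_h}\Delta^*_t(x).
\]
The prices also telescope along the episode: $\sum_h\delta_{t,h}=\sum_hr_{t,h}-u_t(s_{t,1})$. Summing \eqref{eq:claims} over $h$ therefore yields
\[
\sum_{t=1}^T\Big(W(s_{t,1})-\sum_{h=1}^Hr_{t,h}\Big)\le\frac{4S\iota}{\eta}+240\,\eta SNT\le62\,S\sqrt{NT\iota}.
\]
Replacing $W$ by $\Vemp$ adds at most $H\le S\le S\sqrt{NT\iota}$.
\end{proof}

For short horizons, optimism with restarts gives a better bound. For standard Markov games the rate in the next corollary is due to \cite{tian}, and the use of restarts for the empirical benchmark follows \cite{liu}. We include a proof so that variable plays are covered.

\setcounter{corollary}{0}
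\begingroup
\renewcommand{\thecorollary}{1.\arabic{corollary}}
\begin{corollary}
\label{cor:short}
There is an algorithm for which, for every game and every attacker, with probability at least $1-\zeta$,
\[
R^{\rm emp}(T)\le184\,(H^2SN\iota)^{1/3}\,T^{2/3}.
\]
\end{corollary}
\endgroup

\begin{proof}
See Appendix \ref{app:short}.
\end{proof}

\section{Worst-Case Strategies of the Attacker}
\label{sec:attacker}

We next show that both rates are necessary. A tree with about $S$ leaves hides one good action among about $SN$. In a single-agent problem this search has to be carried out only once. An attacker can force the defender to repeat it about $S/\log S$ times within one fixed game.

After each search, the attacker lowers the rewards at all leaves and makes up the difference at the first stage. It also replaces the $O(\log S)$ states on the path to the good action. Every other state can be used again, because its earlier rewards are no smaller than the value it needs in order to lie on the next good path.

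\begin{theorem}
\label{thm:lower}
Let $S\ge4$, $N\ge2$ and $T\ge1$. For every algorithm of the defender there are a pursuit-evasion game with at most $S$ states, $H=\lfloor\log_2S\rfloor$ and $M\equiv1$, and an attacker whose actions are fixed in advance, such that
\[
\E[R(T)]\ \ge\ \frac1{512}\min\Big\{T,\ (SN)^{1/3}T^{2/3},\ S\sqrt{\frac{NT}{\log_2S}}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Let $\mathcal R(S,N,H,T)$ be the minimax value of $\E[R(T)]$ over standard Markov games with at most $S$ states, at most $H$ stages and $N$ actions for the defender. The notation $\tilde\Theta$ hides powers of $\ln(SNT)$.

\begin{corollary}
\label{cor:minimax}
Let $S\ge4$, $N\ge2$ and $\lfloor\log_2S\rfloor\le H\le S$.
\begin{enumerate}
\item If $T\ge S^4N$, then $\mathcal R(S,N,H,T)=\tilde\Theta\big(S\sqrt{NT}\big)$.
\item For every $T$, up to logarithmic factors and a factor of at most $H^{2/3}$,
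\[
\mathcal R(S,N,H,T)\asymp\min\big\{T,\ (SN)^{1/3}T^{2/3},\ S\sqrt{NT}\big\}.
\]
\end{enumerate}
Both statements also hold for $R^{\rm emp}$.
\end{corollary}

\begin{proof}
Take $\zeta=1/(T+1)$ and run the better of the algorithms in Theorem \ref{thm:upper} and Corollary \ref{cor:short}. The failure event adds at most $1$ to the expected regret. The lower bounds follow from Theorem \ref{thm:lower}. The term $S\sqrt{NT}$ is the smallest of the three when $T\ge S^4N$.
\end{proof}

For any budget range with $a=1$, Theorem \ref{thm:upper} is therefore optimal for $T\ge S^4N$ up to $\sqrt b$ and logarithmic factors. We do not know whether the factor $\sqrt b$ is needed.

\section{Adaptive Learning of Both Players with Heterogeneous Rewards}

Theorem \ref{thm:upper} allows the reward to depend on the state and on the attacked location. It also makes no assumption on what the attacker is maximizing. Heterogeneous rewards and imperfect detection are thus already covered on the defender's side.

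Suppose now that the attacker has a finite set of $N'\ge2$ actions, and observes nonnegative rewards of its own that are normalized in the same way. It can then run Exp-Price with budget one. We call the game \emph{constant-sum} if the total rewards of the two players add up to $1$ in every episode.

\begin{theorem}
\label{thm:nash}
Consider a constant-sum game with a fixed sequence of initial states, and put $\bar v=\frac1T\sum_tV^*(s_{t,1})$. Let both players run Exp-Price with $\zeta=1/(T+1)$. There is $\epsilon=\tilde O\big(S\sqrt{(bN+N')/T}\big)$ such that the expected average rewards of the defender and the attacker are within $\epsilon$ of $\bar v$ and $1-\bar v$. Neither player can gain more than $2\epsilon$ by switching to any other strategy, even one that uses knowledge of the game.
\end{theorem}

\begin{proof}
By the minimax theorem for finite-horizon Markov games \cite{shapley}, the attacker's maximin value from $s\in\cS_1$ is $1-V^*(s)$. Let $\epsilon$ be the larger of the two bounds on expected regret per episode that follow from Theorem \ref{thm:upper}. The defender's algorithm earns at least $\bar v-\epsilon$ against every strategy. The attacker's algorithm holds every strategy of the defender to at most $\bar v+\epsilon$. Both assertions follow.
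\end{proof}

As an example, take $H=1$, let the state be the budget $M_t$, and give reward $1$ for a detection. Then $\bar v=\frac1T\sum_tM_t/N$, which is the finite-horizon form of the equilibrium reward in \cite{wm}.

\section{Conclusions}

We studied a pursuit-evasion game in which attacks propagate, the budget varies, and the attacker's actions are hidden. The defender can secure the game value with regret of order $\sqrt T$ and polynomial dependence on the size of the game. For standard Markov games we determined the optimal long-horizon dependence on the numbers of states, actions and episodes up to logarithmic factors. For short episodes we also located the transition from $T^{2/3}$ to $\sqrt T$. For a monitoring system, the cost of learning is governed by the number of network states and locations, and does not grow with the number of techniques available to the attacker.

Three questions remain. Exp-Price stores $|\Theta_h|\le(A(T+1))^{n_h}$ weights for stage $h$, and we do not know whether a polynomial-time algorithm attains the same regret. The upper and lower bounds differ by $\sqrt b$ for multiple plays. They also differ by $H^{2/3}$ in the intermediate range of $T$.

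\appendices

\section{Proof of Lemma \ref{lem:stage}}
\label{app:stage}

Fix $h$. In Steps 1 and 2 we also fix $t$ and drop both indices. We write $\E$ for expectation given $\mathcal F_{t,h}$, and $\langle f\rangle=\sum_\theta w_{t,h}(\theta)f(\theta)$. Denote the five terms of \eqref{eq:score}, with their signs and in order, by $z^{(1)},\dots,z^{(5)}$.

\emph{Step 1: the estimator.}
Suppose that $u(s)>0$. By \eqref{eq:linear}, and because all scans at $s$ have the same size, there is an $\mathcal F_{t,h}$-measurable vector $v$ with $g(J)=\one_J^\top v$ for all $J\in\cJ(s)$. Hence $\E[\delta\,\one_{J_{t,h}}]=\Sigma v$. Since $\delta\in[-1,2]$, we obtain
\begin{equation}
\label{eq:est}
\E\,\hat\delta(J)=g(J),\qquad \E\,\hat\delta(J)^2\le4q(J).
\end{equation}

Let $\Sigma_0$ be the second-moment matrix of $\one_J$ under the uniform distribution. By symmetry, $\one_J^\top\Sigma_0^{-1}\one_J$ does not depend on $J$. Its mean is $\mathrm{tr}(\Sigma_0^{-1}\Sigma_0)=N$. As $\Sigma\succeq\gamma\Sigma_0$, we get $q(J)\le N/\gamma$, and the Cauchy--Schwarz inequality gives $|\hat\delta(J)|\le2N/\gamma$. The same trace identity gives $\E_{J\sim\pi}q(J)=N$. Using $c\le1/p$, $p\gamma=8\eta N$ and $\rho\le2\pi$, we conclude that
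\begin{equation}
\label{eq:bounds}
\eta|z^{(3)}|\le\tfrac14,\qquad 0\le z^{(5)}\le \tfrac c2,\qquad \E_{J\sim\rho}\,q(J)\le2N.
\end{equation}

\emph{Step 2: growth of the total weight.}
We claim that
\begin{equation}
\label{eq:growth}
\E\langle e^{\eta z}\rangle\le1+3\eta|\cS_h|\beta.
\end{equation}
We have $\eta z^{(1)}\le\eta S\le1/4$, $\eta z^{(2)}\le\eta\le1/4$ and $z^{(4)}\le0$. If $u(s)>0$, then \eqref{eq:tight} and \eqref{eq:bounds} give $\eta z^{(3)}\le1/4$ and $\eta z^{(5)}\le\eta/(2\beta)\le1/4$. If $u(s)=0$, these two terms vanish. Thus $\eta z\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, it suffices to prove
\begin{equation}
\label{eq:goal}
\E\langle z\rangle+5\eta\sum_{i=1}^5\E\big\langle (z^{(i)})^2\big\rangle\le3|\cS_h|\beta.
\end{equation}

By \eqref{eq:price}, $\langle z^{(1)}\rangle\le|\cS_h|\beta$. Also $\eta(z^{(1)})^2\le z^{(1)}/4$ and $5\eta(z^{(2)})^2\le20\eta\le\beta/8$, because $N\ge2$. Therefore
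\begin{equation}
\label{eq:easy}
\langle z^{(1)}\rangle+5\eta\,\E\big\langle(z^{(1)})^2+(z^{(2)})^2\big\rangle\le3|\cS_h|\beta.
\end{equation}
It remains to show that the other terms in \eqref{eq:goal} have a nonpositive sum. If $u(s)=0$, then $z^{(2)}=-\delta\le0$ and $z^{(3)}=z^{(4)}=z^{(5)}=0$, so this is clear.

Suppose that $u(s)>0$. The function $g$ takes values in $[-1,2]$, and $c^2=c/p$. By \eqref{eq:tight}, \eqref{eq:est} and \eqref{eq:bounds},
\begin{align*}
\E\langle z^{(2)}+z^{(3)}\rangle&=\E_{J\sim\rho}\,g(J)-\E_{J\sim\pi}\,g(J)\le3\gamma=\frac{24\eta N}p,\\
\langle z^{(4)}\rangle&=-\frac\beta p=-\frac{80\eta N}{p},\\
\langle z^{(5)}\rangle&=\frac{4\eta}p\,\E_{J\sim\rho}\,q(J)\le\frac{8\eta N}p,\\
5\eta\sum_{i=3}^5\E\big\langle(z^{(i)})^2\big\rangle&\le5\eta\Big(\frac{8N}p+\frac1p+\frac1{4p}\Big)\le\frac{44\eta N}p.
\end{align*}
The right-hand sides add up to $-4\eta N/p<0$. With \eqref{eq:easy}, this proves \eqref{eq:goal} and hence \eqref{eq:growth}.

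\emph{Step 3: summing over episodes.}
By the update rule,
\[
\frac1{|\Theta_h|}\sum_{\theta\in\Theta_h}\exp\Big(\eta\sum_{t=1}^Tz_{t,h}(\theta)\Big)=\prod_{t=1}^T\ \sum_\theta w_{t,h}(\theta)e^{\eta z_{t,h}(\theta)}.
\]
By \eqref{eq:growth}, this quantity has expectation at most $\exp(3\eta|\cS_h|\beta T)$. We also have $\ln(2H|\Theta_h|/\zeta)\le n_h\iota$. Markov's inequality thus shows that, with probability at least $1-\zeta/(2H)$,
\begin{equation}
\label{eq:first}
\eta\sum_{t=1}^Tz_{t,h}(\theta)\le n_h\iota+3\eta|\cS_h|\beta T\qquad\text{for all }\theta\in\Theta_h.
\end{equation}

Next fix $\theta$. With the quantities of stage $h$ in episode $t$, put $Y_t=\eta\, c(\theta)\big(g(\sigma(s))-\hat\delta(\sigma(s))\big)$. By \eqref{eq:est} and \eqref{eq:bounds}, given $\mathcal F_{t,h}$ this variable has mean zero, absolute value at most $1/2$, and second moment at most $\eta z^{(5)}_{t,h}(\theta)$. The last quantity is $\mathcal F_{t,h}$-measurable. Hence $\E[\exp(Y_t-\eta z^{(5)}_{t,h}(\theta))\mid\mathcal F_{t,h}]\le1$. Markov's inequality and a union bound show that, with probability at least $1-\zeta/(2H)$,
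\begin{equation}
\label{eq:second}
\sum_{t=1}^T\big(Y_t-\eta z^{(5)}_{t,h}(\theta)\big)\le n_h\iota\qquad\text{for all }\theta\in\Theta_h.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} and dividing by $\eta$ gives \eqref{eq:stage}. A union bound over $h$ completes the proof. \hfill$\square$

\section{Proof of Corollary \ref{cor:short}}
\label{app:short}

We may assume that $T\ge H^2SN\iota$, since otherwise the bound exceeds $T$. Put
\[
m_0=(H^2N\iota)^{1/3}(T/S)^{2/3}\in[1,T],\qquad m=\lceil m_0\rceil,\qquad \kappa=180\sqrt{N\iota/m}.
\]
Each state has an estimate $\bar u(s)$, initially $1$, and $\bar u(\perp)=0$. The visits to each state are divided into consecutive blocks of $m$ visits. In each block the defender runs a fresh copy of Exp-Price for a one-state, one-stage game with horizon $m$ and confidence level $\zeta/(HT)$. The copy receives the reward $y/2$, where $y=r+\bar u(s')\in[0,2]$. After an episode that completes a block at $s$ with average $\bar y$, the estimate $\bar u(s)$ is replaced by $\min\{\bar u(s),\bar y+\kappa\}$.

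Theorem \ref{thm:upper} applies to each copy, with the pair $(I,\bar u)$ as the attacker's action. For this purpose an unfinished block is extended arbitrarily. There are at most $HT$ copies, and the logarithmic term of each is at most $2\iota$. Since $2\cdot63\sqrt2\le180$, with probability at least $1-\zeta$ every completed block satisfies
\[
\bar y+\kappa\ \ge\ \max_\mu\min_{t\text{ in the block}}\E_{J\sim\mu,\,I\sim\alpha_{t,h}}\big[r+\bar u_t(s')\mid s\big],
\]
where $\bar u_t$ is the estimate during episode $t$. On this event, induction on $t$ and \eqref{eq:emp} give $\bar u_t\ge\Vemp$ at all states. Telescoping along each episode,
\[
R^{\rm emp}(T)\le\sum_{t,h}\big(\bar u_t(s_{t,h})-y_{t,h}\big).
\]
A completed block contributes $m(\bar u_{\rm old}-\bar y)\le m(\bar u_{\rm old}-\bar u_{\rm new})+m\kappa$. At each state the decreases of the estimate add up to at most $1$, and the unfinished block contributes at most $m$. The total is at most $2Sm+HT\kappa\le184(H^2SN\iota)^{1/3}T^{2/3}$. \hfill$\square$

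\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\emph{Step 1: parameters.}
Let $D=\lfloor\log_2S\rfloor-2$ and $n=2^DN$, so that $n\ge\max\{2,SN/8\}$. If $T\ge n$, set
\[
L=\min\Big\{\Big\lceil\frac S{2\log_2S}\Big\rceil,\ \big\lfloor(T/n)^{1/3}\big\rfloor\Big\},\qquad
\epsilon=\frac1{16}\sqrt{\frac{nL}T}.
\]
If $T<n$, set $L=1$ and $\epsilon=1/16$. In both cases, with $\ell=\lfloor T/L\rfloor$,
\begin{equation}
\label{eq:eps}
\epsilon\le\frac1{16L},\qquad \epsilon\le\frac1{16}\sqrt{\frac n\ell},\qquad L\ell\ge\frac T2.
\end{equation}
Divide the episodes into $L$ phases of length $\ell$, and append any remaining episodes to the last phase. The attacker has actions $1,\dots,L$ and uses action $j$ throughout phase $j$.

\emph{Step 2: the game.}
Draw independent uniform pairs $X_j=(\omega_j,i_j)\in\{0,1\}^D\times\{1,\dots,N\}$ for $j=1,\dots,L$. They are fixed before play and determine the game. A \emph{position} is a binary word of length $d\in\{0,\dots,D\}$. Phase $j$ \emph{passes through} a position if that position is a prefix of $\omega_j$.

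Stage $1$ has a single state $s_1$. The states at stage $d+2$ are labeled by the words in $\{0,1\}^d$ and the integers $1,\dots,L-1$. These sets do not depend on the $X_j$. The total number of states is $2^{D+1}+(D+1)(L-1)\le S$.

In phase $j$, each position $\omega$ of length $d$ has an \emph{occupant} at stage $d+2$. It is the state labeled $\omega$ if no earlier phase passes through $\omega$. Otherwise it is the state labeled by the last earlier phase that does. Thus each state after stage $1$ occupies a single position during a nonempty interval of phases. It is replaced immediately after the first phase in that interval that passes through its position, and it never returns.

The attacker's action $j$ has the following effect.
\begin{itemize}
\item At $s_1$, the reward is $j\epsilon$, and the next state is the phase-$j$ occupant of the empty word.
\item At the phase-$j$ occupant of a position $\omega$ of length less than $D$, location $1$ is attacked and the reward is $0$. The next state is the phase-$j$ occupant of $\omega1$ if location $1$ is scanned, and that of $\omega0$ otherwise.
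\item At the phase-$j$ occupant of a position $\omega$ of length $D$, location $i_j$ is attacked and the episode ends. If the defender scans location $i$, the reward is $1/2$ with probability
\begin{equation}
\label{eq:leaf}
\tfrac34-2\epsilon(j+1)+2\epsilon\,\one\{(\omega,i)=X_j\},
\end{equation}
and is $0$ otherwise.
\item At any other state, action $j$ has the same effect as action $j'$, where $j'$ is the first phase in which that state is an occupant.
\end{itemize}
By \eqref{eq:eps}, the probabilities \eqref{eq:leaf} lie in $[1/4,3/4]$, and the total reward is at most $1$. This defines one fixed pursuit-evasion game with $D+2$ stages.

\emph{Step 3: the value is at least $3/8$.}
Call a state \emph{marked} if some phase passes through its position while it is the occupant. This phase is unique, and we denote it by $\tau(s)$. We show by backward induction that every marked state satisfies
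\begin{equation}
\label{eq:marked}
V^*(s)\ge\tfrac38-\epsilon\,\tau(s).
\end{equation}
By the last rule of the game, we need only consider actions $j$ for which $s$ is a phase-$j$ occupant. Every such $j$ satisfies $j\le\tau(s)$.

At the last stage, let the defender scan $i_{\tau(s)}$. If $j=\tau(s)$, the expected reward is $3/8-\epsilon\tau(s)$. If $j<\tau(s)$, it is $3/8-\epsilon(j+1)\ge3/8-\epsilon\tau(s)$.

At an earlier stage, let the defender choose the child position $\omega'$ through which phase $\tau(s)$ passes. The next state $s'$ is the phase-$j$ occupant of $\omega'$. The first phase from $j$ onward that passes through $\omega'$ is at most $\tau(s)$. Hence $s'$ is marked and $\tau(s')\le\tau(s)$, and \eqref{eq:marked} follows from the induction hypothesis.

Every phase passes through the empty word, so the phase-$j$ occupant of the empty word has $\tau=j$. Therefore $V^*(s_1)\ge\min_j(j\epsilon+3/8-j\epsilon)=3/8$.

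\emph{Step 4: each phase is a new bandit problem.}
Call the final position and the final scan of an episode its \emph{arm}. There are $n$ arms. In phase $j$, the expected total reward is $3/8$ if the arm is $X_j$, and $3/8-\epsilon$ otherwise. In particular, every episode has nonnegative expected regret.

Condition on $X_1,\dots,X_{j-1}$ and on the play before phase $j$. Then $X_j$ is still uniform, and the phase-$j$ occupants are determined. Let $\mathbb P_x$ be the law of the first $\ell$ episodes of the phase when $X_j=x$. Let $\mathbb P_0$ be their law when the indicator in \eqref{eq:leaf} is removed. Let $Z_x$ count those episodes whose arm is $x$, so that $\sum_xZ_x=\ell$.

The divergence between two Bernoulli laws with means in $[1/4,3/4]$ that differ by $2\epsilon$ is at most $\frac{64}3\epsilon^2$. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\frac{64}3\epsilon^2\,\E_0Z_x$. By Pinsker's inequality, concavity of the square root and \eqref{eq:eps},
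\[
\frac1n\sum_x\E_xZ_x\ \le\ \frac\ell n+\ell\sqrt{\frac{32\epsilon^2\ell}{3n}}\ \le\ \frac\ell2+\frac\ell4 .
\]
Each phase thus contributes expected regret at least $\epsilon\ell/4$. The total, averaged over $X_1,\dots,X_L$, is at least $\epsilon T/8$, and some fixed choice of these pairs attains it.

If $T<n$, this bound equals $T/128$. If $T\ge n$, it equals $\sqrt{nLT}/128$. In that case $L\ge\frac12\min\{S/\log_2S,(T/n)^{1/3}\}$ and $n\ge SN/8$, so
\[
\sqrt{nLT}\ \ge\ \frac14\min\Big\{S\sqrt{\frac{NT}{\log_2S}},\ (SN)^{1/3}T^{2/3}\Big\}.
\]
This proves the theorem. \hfill$\square$

\end{document}
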